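# SHARP RATES FOR CONDITIONAL QUANTILE SEQUENTIAL ESTIMATION WHEN THE STOCHASTIC CODE IS LIPSCHITZ IN MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labopin-Richard, Gamboa and Garivier estimate a conditional quantile of a stochastic code with $d$ inputs by a nearest neighbour Robbins–Monro algorithm. They bound its mean square error by a constant times $n^{-1/(1+d)+\eta}$, for any $\eta>0$. We determine how far this result can be improved, for inputs in a cube, bounded outputs, and densities bounded below. The rate $n^{-1/(1+d)}$ is still reached when the code is only Lipschitz in mean. On that class no estimator does better, even with sequentially chosen inputs. If the output densities are also bounded above, this remains the best rate for estimators that compare each output with one threshold. The minimax rate, however, becomes $n^{-2/(1+2d)}$, times $(\log n)^{4/3}$ when $d=1$. It is attained by a recursion that only asks whether each output lies in an interval. We obtain the corresponding sharp rates when the conditional distribution function is Lipschitz in any $L^p$ norm. For bounded densities there is a transition at $p=d$.

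## 1. Introduction

### 1.1. Stochastic code

A stochastic code returns $Y=g(X,\epsilon)$, where the input $X$ belongs to $\mathcal X=[0,1]^d$ and the seed $\epsilon$ is unobserved and independent of $X$. Each run uses a fresh seed. Write $F_x$ for the distribution function of $g(x,\epsilon)$ and fix $\alpha\in(0,1)$. One set of $n$ runs must serve to estimate
$$\theta^*(x)=F_x^{-1}(\alpha)$$
at every $x\in\mathcal X$. The mean square error of an estimator $\hat\theta_n$ is
$$a_n(g,x)=\mathbb E_g\big[(\hat\theta_n(x)-\theta^*(x))^2\big].$$

We call the code *Lipschitz in mean* if $\mathbb E|g(x,\epsilon)-g(z,\epsilon)|\le M\|x-z\|$ for all $x,z$. This allows the output to vary steeply, or to jump, for a small proportion of the seeds.

### 1.2. The algorithm

Let $\rho_k$ be the $k$-th smallest of the distances $\|X_1-x\|,\dots,\|X_n-x\|$, and let $B_k$ be the closed ball with centre $x$ and radius $\rho_k$. Their dependence on $n$ and $x$ is left implicit. Labopin-Richard, Gamboa and Garivier [11] localize the Robbins–Monro recursion [15] as follows:
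$$\theta_{n+1}(x)=\theta_n(x)-\gamma_{n+1}\big(\mathbf 1_{Y_{n+1}\le\theta_n(x)}-\alpha\big)\mathbf 1_{X_{n+1}\in B_{k_n}}.\tag{1}$$
They assume that the law of the output is Lipschitz in the input for the Kolmogorov distance. With $\gamma_n=n^{-1/(1+d)}$ and $k_n$ slightly larger than $n^{1/(1+d)}$, they prove $a_n=O(n^{-1/(1+d)+\eta})$. They ask whether the assumptions can be relaxed and whether choosing the inputs would help. The 2018 revision of their paper also asks for a lower bound.

When $\theta^*$ is $s$-Hölder, the reference rate is Stone's $n^{-2s/(2s+d)}$ [16]. For local quantile estimators, see Bhattacharya and Gangopadhyay [2] and Chaudhuri [3].

Integrated smoothness assumptions have been studied mainly for estimating the whole conditional law. Pic, Dombry, Naveau and Taillardat [14] assume that $x\mapsto F_x$ is Hölder in $L^2$. Dombry, Modeste and Pic [5] assume the same in $L^1$, that is, in Wasserstein distance; see also Bénézet, Cheng and Jaimungal [1]. In [5] and [14], locally weighted empirical distributions are minimax, at Stone's rate. For quantiles, [5] deduces consistency. Im and Kurisu [10] also obtain Stone's rate, for robust Fréchet regression under assumptions that include a Wasserstein Hölder condition.

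We replace the Kolmogorov distance in [11] by the $L^p$ distance between distribution functions. Define
$$\varphi_n=n^{-\frac{2}{2+d+d/p}},\qquad
\psi_n=\begin{cases}n^{-\frac{2}{1+d+d/p}}&\text{if }p<d,\\[2pt] (\log n)^{\frac{2(d+1)}{d+2}}\,n^{-\frac2{d+2}}&\text{if }p=d,\\[2pt] n^{-\frac2{d+2}}&\text{if }p>d.\end{cases}$$
Under the assumptions of Section 2.1, the best possible order of $\sup_{g,x}a_n(g,x)$ is as follows.

| Output densities | One comparison per output | All estimators, all sequential designs |
|---|---|---|
| bounded below | $\varphi_n$ | $\varphi_n$ |
| bounded below and above | $\varphi_n$ | $\psi_n$ |

Algorithm (1) attains $\varphi_n$, and a new recursion attains $\psi_n$. The one-comparison class contains (1) with any tuning. It also contains the nearest neighbour and kernel empirical quantiles.

The result of [11] can therefore be improved in two ways, and the table gives the exact trade-off between them. If its assumption is kept ($p=\infty$), the rate improves to Stone's classical one. If its exponent $1/(1+d)$ is kept, the assumption can be weakened to $p=1$, and the exponent is then optimal. For every finite $p$ and bounded densities, the usual local quantile estimators lose a power of $n$. To our knowledge, the rates for finite $p$ and this separation are new.

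Section 2 states the results, Section 3 gives examples, and Section 4 lists what remains open. Complete proofs are in Section 5.

## 2. Main results

### 2.1. Notations and assumptions

Fix $p\in[1,\infty]$, $M>0$ and $0<c<1<D\le\infty$. Put
$$s=\frac1{1+1/p},\qquad \mu=\min\Big(c,\frac\alpha2,\frac{1-\alpha}2\Big).$$
The norm of $L^p(\mathbb R)$ is $\|\cdot\|_p$. For a closed ball $B$ of radius $r_B>0$ centred in $\mathcal X$, let $F_B$ be the distribution function of $Y$ given $X\in B$.

**Assumption A1($p$).** For every $x\in\mathcal X$ and every such ball $B$ centred at $x$, $\|F_B-F_x\|_p\le Mr_B$.

**Assumption A2.** The input $X$ has a density on $\mathcal X$, which is at least $C_{input}>0$.

**Assumption A3.** The outputs belong to $[0,1]$.

**Assumption A4($D$).** For every $x$, the support of $g(x,\epsilon)$ is an interval, on which this variable has a density between $c$ and $D$.

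For $p=D=\infty$ these are the assumptions of [11], with constants uniform in $x$ and with the shapes of the supports specified. Under A3, Assumption A1($p$) weakens as $p$ decreases. By Minkowski's inequality, it holds for every law of $X$ as soon as
$$\|F_x-F_z\|_p\le M\|x-z\|\qquad(x,z\in\mathcal X).\tag{2}$$

We fix a law of $X$ satisfying A2 and denote by $\mathcal G(p,D)$ the class of codes satisfying A1($p$), A3 and A4($D$). In the upper bounds, the inputs are i.i.d. with this law and the starting value is a fixed point of $[0,1]$. All the codes used in the lower bounds satisfy (2).

The letter $C$ denotes a positive constant that may change from line to line. Constants, and the rank implicit in "$n$ large enough", depend only on $d,p,\alpha,M,c,C_{input}$, on $D$ when it is finite, and, in the upper bounds, on the tuning parameters.

### 2.2. Non-asymptotic inequality for the nearest neighbour algorithm

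**Theorem 2.1.** *Let $\gamma_n=n^{-\gamma}$ and $k_n=\min(n,\lfloor Kn^\beta\rfloor)$. Assume either $0<\gamma<\beta<1$ and $K\ge1$, or $0<\gamma=\beta<1$ and $K>8/\mu$. Then for all $g\in\mathcal G(p,\infty)$, $x\in\mathcal X$ and $n\ge1$, algorithm (1) satisfies*
$$a_n(g,x)\le C\big(n^{-\gamma}+n^{-2s(1-\beta)/d}\big).$$
*In particular, $a_n(g,x)\le C\varphi_n$ when $\gamma=\beta=2/(2+d+d/p)$ and $K>8/\mu$.*

**Sketch of proof.** For finite $p$, Assumption A1($p$) does not directly bound the bias at the current iterate. Monotonicity lets us replace the drift at that point by its average between $\theta^*(x)$ and $\theta_n(x)$. Hölder's inequality applies to this average.

**Comments on the parameters.** Take $p=1$ and the tuning of [11], namely $K=1$, $\gamma=1/(1+d)$ and $\beta$ slightly larger. We recover the rate of [11] under the weakest assumption of the scale. A large enough $K$ allows $\beta=\gamma$ and removes the loss $\eta$.

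### 2.3. Lower bounds

In a *sequential design*, each $X_i\in\mathcal X$ is a function of the previous inputs and outputs and of auxiliary randomness independent of the seeds. The same runs serve for all target points $x$. Deterministic and i.i.d. inputs are special cases. All rules are jointly measurable and do not depend on the unknown code.

**Definition 2.1.** Suppose the inputs are chosen without using the outputs. We call $\hat\theta_n$ a *one-comparison estimator* if, for each $x\in\mathcal X$ and $t\in\mathbb R$, the event $\{\hat\theta_n(x)\le t\}$ can be decided from the inputs, the auxiliary randomness and $n$ bits $\mathbf 1_{Y_i\le T_i}$. The threshold $T_i$ may depend on $x$, $t$, all the inputs, the auxiliary randomness and the first $i-1$ bits.

**Remark 2.1.** Taking $T_i=\theta_{i-1}(x)$ shows that (1) is such an estimator, whatever $(\gamma_n)$ and $(k_n)$ are. The same holds for any average of its iterates.

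Taking $T_i=t$ covers the $\alpha$-quantile of $\sum_iW_i(x)\delta_{Y_i}$, for any probability weights computed from the inputs. Indeed, this quantile is at most $t$ exactly when $\sum_iW_i(x)\mathbf 1_{Y_i\le t}\ge\alpha$.

**Theorem 2.2.** *For $n$ large enough,*
$$\sup_{g\in\mathcal G(p,D)}\int_{\mathcal X}a_n(g,x)\,dx\ \ge\ \varphi_n/C$$
*in each of the following cases:*

1) *$D=\infty$, for any estimator and any sequential design;*
2) *$1<D\le\infty$, for any one-comparison estimator.*

The same bound follows for $\sup_{g,x}a_n(g,x)$.

**Sketch of proof.** Move a mass of order $w$ across the quantile, over a distance of order $w$. This shifts the quantile by an amount of order $w$, but changes the distribution function by only $w^{1+1/p}$ in $L^p$. The change can thus be confined to a ball of inputs whose radius has order $w^{1+1/p}$.

One comparison carries information of order $w^2$ about this change. If the density may be large, we take the mass from one narrow peak and add it to another. The entire output then carries information of order $w^2$ too.

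### 2.4. The optimal rate for bounded densities

When $D<\infty$, the moved mass cannot be hidden in peaks. Asking whether $Y$ lies in a suitable interval of length $w$ then gives information of order $w$ rather than $w^2$. The next algorithm exploits this at all scales.

Set
$$\kappa=\frac{1+1/d}{1+1/p},\qquad w_l=2^{-\kappa l},\qquad S_L=\sum_{l=0}^L2^lw_l .$$
At time $n$, let $L\ge0$ be the largest integer such that $S_L^{d+1}w_L^{-(d+2)}\le n$, and put
$$\delta_n=w_L,\qquad m_l=2^{L-l}\big\lceil2^{-L}S_L\delta_n^{-2}\big\rceil\quad(0\le l\le L).$$
If $2m_0>n$, which happens for finitely many $n$, no update is made. Otherwise consider the disjoint shells $R_l=B_{2m_l}\setminus B_{m_l}$ and the functions
$$H_0(t,y,u)=\mathbf 1_{y\le t+u}-\alpha,\qquad H_l(t,y,u)=-\mathbf 1_{t+w_lu<y\le t+w_{l-1}u}\quad(l\ge1).$$
Draw an independent uniform variable $U_{n+1}$ on $[0,1]$. With $\Pi$ the projection on $[0,1]$, the update is
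$$\theta_{n+1}(x)=\Pi\Big(\theta_n(x)-A\sum_{l=0}^L\frac{\mathbf 1_{X_{n+1}\in R_l}}{m_l}\,H_l\big(\theta_n(x),Y_{n+1},U_{n+1}\big)\Big).\tag{3}$$
For a given $x$, each output is tested against at most one interval. Closer inputs are tested against shorter intervals.

**Theorem 2.3.** *Let $D<\infty$ and $A>2/\mu$. For all $g\in\mathcal G(p,D)$, $x\in\mathcal X$ and $n\ge2$, algorithm (3) satisfies $a_n(g,x)\le C\psi_n$.*

**Theorem 2.4.** *Let $1<D<\infty$. For $n$ large enough, any estimator with any sequential design satisfies*
$$\sup_{g\in\mathcal G(p,D)}\ \sup_{x\in\mathcal X}\ a_n(g,x)\ge\psi_n/C .$$
*If $p\ne d$, the supremum over $x$ can be replaced by the integral over $\mathcal X$.*

**Sketch of proof.** Under $F_x$, the means of the $H_l$ telescope to $F_x(t)-\alpha+O(\delta_n)$. Level $l$ contributes a bias of order $w_l^{-1/p}(m_l/n)^{1/d}$ and a variance of order $w_l/m_l$. The coarsest level dominates if $p>d$, and the finest if $p<d$. At $p=d$ all levels contribute equally, and the lower bound superposes about $\log n$ perturbations.

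**Comments on the parameters.** Algorithm (3) needs $d$, $p$ and a lower bound on $\mu$. It does not need $M$, $D$, the input density or the final budget.

**Comparison with other results.** Under (2), Lemma 5.2 applied with $G=F_z$ and $t=\theta^*(z)$ shows that $\theta^*$ is $s$-Hölder. The codes of Section 5.4 show that no larger exponent holds uniformly on the class, even for $D<\infty$. The rate $\varphi_n=n^{-2s/(2s+d)}$ is Stone's rate for that smoothness. For finite $p$, algorithm (3) is faster. When $p>d$ it reaches the Lipschitz rate, although its target need not be Lipschitz.

The telescoping in (3) is the multilevel idea of Heinrich [9] and Giles [7]. It was brought to stochastic approximation by Frikha [6], and applied to smoothed distribution functions by Giles, Nagapetyan and Ritter [8]. Here the levels are neighbourhood sizes, and no seed is reused. Randomized interval queries are used by Lau and Scarlett [12] to estimate a mean.

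### 2.5. Assumptions on the code itself

**Corollary 2.1.** *Let $p<\infty$, and assume $p=1$ or $D<\infty$. Theorems 2.1–2.4 remain true, in the cases they cover, for the class defined by A3, A4($D$) and*
$$\big(\mathbb E|g(x,\epsilon)-g(z,\epsilon)|^p\big)^{1/p}\le M\|x-z\|\qquad(x,z\in\mathcal X).\tag{4}$$
*In particular, for codes that are Lipschitz in mean, the best order of $\sup_{g,x}a_n(g,x)$ is:*

1) *$n^{-1/(1+d)}$ if $D=\infty$, or if only one-comparison estimators are allowed;*
2) *$n^{-2/(1+2d)}$ for $d\ge2$, and $n^{-2/3}(\log n)^{4/3}$ for $d=1$, if $D<\infty$ and all estimators are allowed.*

## 3. Examples

### 3.1. Dimension 1: a square root median

Let $X$ and $\epsilon$ be uniform on $[0,1]$, and let
$$g(x,\epsilon)=\epsilon+\tfrac12\Big(\tfrac12\sqrt x-\big|\epsilon-\tfrac12\big|\Big)_+ .$$
The output densities lie between $2/3$ and $2$ on $[0,1]$. The code is nondecreasing in $x$ and has mean $\frac12+\frac x8$. Hence $\mathbb E|g(x,\epsilon)-g(z,\epsilon)|=|x-z|/8$.

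Its median is nevertheless $\frac12+\frac14\sqrt x$. Since $F_x(\frac12)=\frac12-\frac16\sqrt x$, the smoothness assumption of [11] fails at $x=0$. Theorems 2.1 and 2.3 apply with $p=1$.

### 3.2. Dimensions 1, 2 and 3

Each cell gives $\varphi_n$, then $\psi_n$.

| | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| $p=1$ | $n^{-1/2}$; $n^{-2/3}(\log n)^{4/3}$ | $n^{-1/3}$; $n^{-2/5}$ | $n^{-1/4}$; $n^{-2/7}$ |
| $p=2$ | $n^{-4/7}$; $n^{-2/3}$ | $n^{-2/5}$; $n^{-1/2}(\log n)^{3/2}$ | $n^{-4/13}$; $n^{-4/11}$ |

## 4. Conclusion and perspectives

On the classes $\mathcal G(p,\infty)$, a suitably tuned algorithm (1) is minimax. For finite $p$, an upper bound on the output density makes a faster rate possible. No tuning of (1) reaches that rate, but one interval query per run does. Choosing the inputs sequentially improves neither minimax rate.

We have not determined sharp constants, the cost of adapting to an unknown $p$, or the logarithmic factor of the integrated error when $p=d$ and $D<\infty$.

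## 5. Annexes: technical lemmas and proofs

### 5.1. Technical lemmas and notations

Let $P_k$ be the mass of $B_k$ under the law of $X$. We write $\mathbb E_n$ for the expectation given everything drawn up to time $n$.

**Lemma 5.1.** *Assume A2. Let $1\le k\le n$ and $q=k/(n+1)$.*

1) *$P_k$ has mean $q$ and variance at most $q^2/k$. So does $P_{2k}-P_k$ if $2k\le n$.*
2) *$\mathbb E P_k^\nu\le24q^\nu$ for $0<\nu\le4$.*
3) *$\rho_k\le CP_k^{1/d}$.*

*Proof.* The law of $\|X-x\|$ has no atom, so $(P_1,\dots,P_n)$ is an ordered uniform sample. Both variables in 1) therefore have the Beta$(k,n+1-k)$ law. Its variance is $q(1-q)/(n+2)\le q^2/k$. Its fourth moment is $\prod_{j=0}^3\frac{k+j}{n+1+j}\le24q^4$, and Jensen's inequality gives 2).

A ball of radius $r\le\sqrt d$ centred in $\mathcal X$ contains a subcube of $\mathcal X$ of side $r/\sqrt d$. Thus $P_k\ge C_{input}(\rho_k/\sqrt d)^d$. □

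**Lemma 5.2.** *Assume A3 and A4($\infty$). Let $t\in[-1,2]$ and $e=t-\theta^*(x)$. Then*
$$e\,(F_x(t)-\alpha)\ge\mu e^2.\tag{5}$$
*Moreover, every distribution function $G$ with $\|G-F_x\|_p\le\eta$ satisfies*
$$e\,(G(t)-\alpha)\ge\frac\mu4\Big(e^2-(4\eta/\mu)^{2s}\Big).\tag{6}$$

*Proof.* Inequality (5) is the argument of [11, Lemma 2.2]. On the support, it follows from the lower bound on the density. Off the support, $F_x(t)\in\{0,1\}$ and $|e|\le2$.

For (6) we may assume $e\ne0$. For either sign of $e$, the monotonicity of $G$, then (5) and Hölder's inequality, give
$$e\,(G(t)-\alpha)\ge\int_{\theta^*(x)}^t(G-\alpha)\ge\frac\mu2e^2-\eta|e|^{1-1/p}.$$
With $\bar e=(4\eta/\mu)^s$, we have
$$\eta|e|^{1-1/p}=\frac\mu4\bar e^{\,1+1/p}|e|^{1-1/p}\le\frac\mu4(\bar e^2+e^2).\qquad\square$$

The next lemma is a variant of Chung's lemma [4].

**Lemma 5.3.** *Let $u_n=n^{-\nu}(\log n)^\ell$, with $0<\nu\le1$ and $\ell\ge0$. Suppose $0\le y_n\le4$ and, for all $n\ge N\ge2$,*
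$$y_{n+1}\le(1-\lambda_n)y_n+C_0\lambda_nu_n,\qquad 2/n\le\lambda_n\le1.$$
*Then $y_n\le C_1u_n$ for $n\ge N$, where $C_1=\max(2C_0,4/u_N)$.*

*Proof.* The claim holds at $N$. If it holds at $n$, then
$$y_{n+1}\le C_1(1-\lambda_n/2)u_n\le C_1(1-1/n)u_n\le C_1u_{n+1}.\qquad\square$$

For absolutely continuous distribution functions $F$ and $G$, set, with $0/0=0$,
$$I(F,G)=\int\frac{(F'-G')^2}{G'},\qquad I_1(F,G)=\sup_t\frac{(F(t)-G(t))^2}{G(t)(1-G(t))}.$$
In the next two lemmas, $\mathcal I$ stands for $I$ if the estimator and the sequential design are arbitrary. It stands for $I_1$ if the estimator is a one-comparison estimator.

**Lemma 5.4.** *Let $g$ and $\tilde g$ be codes with distribution functions $F_z$ and $\tilde F_z$. If their $\alpha$-quantiles at $x$ are at least $\Delta$ apart, then*
$$a_n(g,x)+a_n(\tilde g,x)\ge\frac{\Delta^2}8\exp\Big(-\mathbb E_g\sum_{i=1}^n\mathcal I(F_{X_i},\tilde F_{X_i})\Big).$$

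*Proof.* Let $t$ be the midpoint of the two quantiles, and test between the codes with the event $\{\hat\theta_n(x)\le t\}$. The left side is at least $\Delta^2/4$ times the sum of the two error probabilities.

Let $Q$ and $\tilde Q$ be the laws, under the two codes, of data that decide this event. By the Bretagnolle–Huber inequality [17, Lemma 2.6], the sum of the error probabilities is at least $\frac12\exp(-\mathrm{KL}(Q,\tilde Q))$.

As data we take the auxiliary randomness, the inputs, and either the outputs or the bits of Definition 2.1. Inputs and thresholds are chosen by the same rules under both codes, so they contribute nothing to the chain rule for KL. Since $\mathrm{KL}\le\chi^2$, the $i$-th output contributes at most $\mathbb E_gI(F_{X_i},\tilde F_{X_i})$. The $i$-th bit is conditionally Bernoulli with parameter $F_{X_i}(T_i)$ or $\tilde F_{X_i}(T_i)$, so it contributes at most $\mathbb E_gI_1(F_{X_i},\tilde F_{X_i})$. □

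In the lower bounds, a family $(F_z)$ is always realized by the code $g(z,\epsilon)=F_z^{-1}(\epsilon)$, with $\epsilon$ uniform on $(0,1)$. We use
$$w_*=\tfrac14\min(\alpha,1-\alpha),\qquad V(u)=\min\big(1,(2-|u|)_+\big),\qquad V_w(t)=V\Big(\frac{t-\alpha}w\Big).$$
For $w\le w_*$, the function $V_w$ vanishes outside $[\alpha/2,(1+\alpha)/2]$, and $\|V_w\|_p\le(4w)^{1/p}$. Its derivative is $1/w$ on $(\alpha-2w,\alpha-w)$, is $-1/w$ on $(\alpha+w,\alpha+2w)$, and is zero almost everywhere else.

The following lemma applies Assouad's method [17, Chapter 2].

**Lemma 5.5.** *Let $0<w\le w_*$ and $b>0$ be such that $r:=b(4w)^{1/p}/M\le1/4$. Let $G_u=G_0-ubV_w$ for $0\le u\le1$. Assume that:*

a) *each $G_u$ is the distribution function of a law on $[0,1]$ with density between $c$ and $D$;*

b) *the $\alpha$-quantiles of $G_0$ and $G_1$ are at least $\Delta$ apart;*

c) *$\mathcal I(G_u,G_{u'})\le\iota$ for all $u,u'$.*

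*Then*
$$\sup_{g\in\mathcal G(p,D)}\int_{\mathcal X}a_n(g,x)\,dx\ge C^{-1}\Delta^2\exp\big(-n\iota(8r)^d\big).$$

*Proof.* Divide $\mathcal X$ into $N=\lfloor1/(4r)\rfloor^d\ge(8r)^{-d}$ equal cubes, with centres $x_j$. The open balls of radius $2r$ around the $x_j$ are disjoint and lie in $\mathcal X$. Let $n_j$ be the number of inputs in the $j$-th ball, so that $\sum_jn_j\le n$.

For $\sigma\in\{0,1\}^N$, let $g_\sigma$ be the code with
$$F_z=G_{u_\sigma(z)},\qquad u_\sigma(z)=\max_j\sigma_jV(\|z-x_j\|/r).$$
The function $u_\sigma$ is $1/r$-Lipschitz. By the choice of $r$, (2) holds, and $g_\sigma\in\mathcal G(p,D)$.

Let $\sigma^j$ be $\sigma$ with its $j$-th coordinate flipped. The codes $g_\sigma$ and $g_{\sigma^j}$ agree outside the $j$-th ball. If $\|x-x_j\|\le r$, then $u_\sigma(x)=\sigma_j$, and Lemma 5.4 gives
$$a_n(g_\sigma,x)+a_n(g_{\sigma^j},x)\ge\frac{\Delta^2}8\exp(-\iota\,\mathbb E_{g_\sigma}n_j).$$
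Integrate over these $x$, sum over $j$ and average over $\sigma$. By convexity, $\sum_j\exp(-\iota\,\mathbb E_{g_\sigma}n_j)\ge Ne^{-\iota n/N}$. The average integrated error is therefore at least $C^{-1}\Delta^2r^dNe^{-\iota n/N}$. The bound $N\ge(8r)^{-d}$ concludes the proof. □

### 5.2. Proof of Theorem 2.1: the nearest neighbour algorithm

Each step has length at most $1$, and points towards $[0,1]$ when the iterate is outside this interval. Hence $\theta_n(x)\in[-1,2]$, and $e_n=\theta_n(x)-\theta^*(x)$ satisfies $e_n^2\le4$.

Write $k=k_n$, $q=k/(n+1)$ and $a_n=\mathbb Ee_n^2$. Expanding the square,
$$\mathbb E_ne_{n+1}^2\le e_n^2-2\gamma_{n+1}P_k\,e_n\big(F_{B_k}(\theta_n(x))-\alpha\big)+\gamma_{n+1}^2P_k .$$
Apply (6) with $\eta=M\rho_k$, and then part 3) of Lemma 5.1:
$$\mathbb E_ne_{n+1}^2\le e_n^2-\frac\mu2\gamma_{n+1}P_ke_n^2+C\gamma_{n+1}P_k^{1+2s/d}+\gamma_{n+1}^2P_k .$$
Chebyshev's inequality gives $\mathbb P(P_k<q/2)\le4/k$, so that
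$$\mathbb E[P_ke_n^2]\ge\frac q2\,\mathbb E\big[e_n^2\mathbf 1_{P_k\ge q/2}\big]\ge\frac q2\Big(a_n-\frac{16}k\Big).$$
Since $1+2s/d\le3$, part 2) of Lemma 5.1 applies. With $\lambda_n=\mu\gamma_{n+1}q/4$, we obtain
$$a_{n+1}\le(1-\lambda_n)a_n+C\lambda_n\big(k^{-1}+q^{2s/d}+\gamma_{n+1}\big).$$

As $\gamma\le\beta$, the last bracket is at most $Cn^{-\nu}$, where $\nu=\min(\gamma,2s(1-\beta)/d)\in(0,1)$. Moreover, $\lambda_n\le1$ and $n\lambda_n\sim\mu Kn^{\beta-\gamma}/4$. Under either condition of the theorem, $n\lambda_n\ge2$ for $n$ large enough.

Lemma 5.3 gives the bound for those $n$, and $a_n\le4$ covers the others. Finally, the two exponents coincide when $\gamma=\beta=2s/(2s+d)=2/(2+d+d/p)$. □

### 5.3. Proof of Theorem 2.3: the interval algorithm

#### 5.3.1. The parameters

Write $S=S_L$ and $\delta=\delta_n$. Since $2^{-L}S\delta^{-2}\ge\delta^{-1}\ge1$,
$$2^{-l}S\delta^{-2}\le m_l\le2\cdot2^{-l}S\delta^{-2}.$$
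The definition of $L$ then gives $m_l/n\le2\cdot2^{-l}(\delta/S)^d$. In particular, $2m_0\le n$ for $n$ large enough, which we now assume.

The identity $\kappa/p-1/d=1-\kappa$ gives $w_l^{-1/p}2^{-l/d}=2^lw_l$. Therefore
$$\sum_{l=0}^L\frac{w_l}{m_l}\le\delta^2,\qquad\sum_{l=0}^Lw_l^{-1/p}\Big(\frac{m_l}n\Big)^{1/d}\le2\delta.\tag{7}$$

As $S_{L+1}\le3S_L$, the maximality of $L$ implies $n\asymp S^{d+1}\delta^{-(d+2)}$. There are three cases.

- If $p>d$, then $\kappa>1$ and $S\asymp1$.
- If $p=d$, then $\kappa=1$ and $S=L+1\asymp\log n$.
- If $p<d$, then $S\asymp2^Lw_L=\delta^{1-1/\kappa}$, so $S^{d+1}\asymp\delta^{1-d/p}$.

In each case, $\delta_n^2\asymp\psi_n$.

#### 5.3.2. The drift

Condition on the past, put $t=\theta_n(x)$, and let $Z$ be the sum in (3). For a distribution function $G$, let $h_l(G)$ be the mean of $H_l(t,Y,U)$ when $Y\sim G$ and $U$ is an independent uniform variable. With $\Lambda_lG=w_l^{-1}\int_t^{t+w_l}G$,
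$$h_0(G)=\Lambda_0G-\alpha,\qquad h_l(G)=\Lambda_lG-\Lambda_{l-1}G\quad(l\ge1).$$
Telescoping and Hölder's inequality give, respectively,
$$\Big|\sum_{l=0}^Lh_l(F_x)-(F_x(t)-\alpha)\Big|\le D\delta,\qquad|h_l(G)-h_l(F_x)|\le2w_l^{-1/p}\|G-F_x\|_p.\tag{8}$$
If $G$ has a density bounded by $D$, then, because $\kappa\le2$,
$$\max\big(|h_l(G)|,\ \mathbb EH_l^2\big)\le\mathbb E|H_l|\le4Dw_l.\tag{9}$$

Let $\pi_l=P_{2m_l}-P_{m_l}$ and $q_l=m_l/(n+1)$. Let $G_l$ be the distribution function of $Y$ given $X\in R_l$. It is a mixture of the $F_z$, so (9) applies to it. Also
$$\pi_l(G_l-F_x)=P_{2m_l}(F_{B_{2m_l}}-F_x)-P_{m_l}(F_{B_{m_l}}-F_x).$$
Hence A1($p$) and Lemma 5.1 yield $\pi_l\|G_l-F_x\|_p\le CP_{2m_l}^{1+1/d}$.

Now
$$(n+1)\mathbb E_nZ=\sum_lh_l(F_x)+\sum_l\Big(\frac{\pi_l}{q_l}-1\Big)h_l(F_x)+\sum_l\frac{\pi_l}{q_l}\big(h_l(G_l)-h_l(F_x)\big).$$
By (8) and (9), this equals $F_x(t)-\alpha+\xi_n$, where
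$$|\xi_n|\le D\delta+C\sum_lw_l\Big|\frac{\pi_l}{q_l}-1\Big|+C\sum_lw_l^{-1/p}\,\frac{P_{2m_l}^{1+1/d}}{q_l}.$$
This bound does not involve $t$, so the dependence between the iterate and the shells plays no role. Minkowski's inequality and Lemma 5.1, with $2(1+1/d)\le4$, give
$$(\mathbb E\xi_n^2)^{1/2}\le D\delta+C\sum_l\frac{w_l}{\sqrt{m_l}}+C\sum_lw_l^{-1/p}q_l^{1/d}\le C\delta .$$
The last step uses (7), together with the Cauchy–Schwarz inequality and $\sum_lw_l\le C$ for the first sum.

#### 5.3.3. The recursion

The shells are disjoint. By (9) and (7),
$$\mathbb EZ^2\le\sum_l\frac{4Dw_l\,q_l}{m_l^2}\le\frac{4D\delta^2}{n+1}.$$
Let $e_n=\theta_n(x)-\theta^*(x)$. The projection $\Pi$ does not increase the distance to $\theta^*(x)$, so $e_{n+1}^2\le(e_n-AZ)^2$. Using (5) and $2|e_n\xi_n|\le\mu e_n^2+\xi_n^2/\mu$, we get
$$a_{n+1}\le\Big(1-\frac{A\mu}{n+1}\Big)a_n+\frac{C\psi_n}{n+1}.$$
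Since $A\mu>2$, Lemma 5.3 applies for $n$ large enough. The bound $a_n\le1$ covers the other values of $n$. □

### 5.4. Proof of Theorem 2.2: the lower bound $\varphi_n$

In both cases take $w=w_*n^{-1/(2+d+d/p)}$, so that $w^2\asymp\varphi_n$. We check the assumptions of Lemma 5.5 with $b\asymp w$, $\Delta\asymp w$ and $\iota\le Cw^2$. This suffices, because then $r\to0$ and
$$n\iota r^d\le Cnw^{2+d+d/p}\le C.$$

#### 5.4.1. Arbitrary estimators, $D=\infty$

Take $b=cw$, and let $G_0$ have density
$$c+\frac{(1-c)\alpha}w\mathbf 1_{(\alpha-2w,\alpha-w)}+\frac{(1-c)(1-\alpha)}w\mathbf 1_{(\alpha+w,\alpha+2w)}$$
on $[0,1]$. Put $\zeta=2(1-c)w_*$, and take $n$ so large that $b\le\zeta$.

Every $G_u$ then has density at least $c$ on $[0,1]$, and at least $\zeta/w$ on the two short intervals. Two such densities agree off these intervals and differ by at most $b/w$ on them. Thus
$$I(G_u,G_{u'})\le2w\,\frac{(b/w)^2}{\zeta/w}=\frac{2b^2}\zeta .$$
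For $|t-\alpha|\le w$, we have $G_u(t)=\alpha+c(t-\alpha)-ucw$. The $\alpha$-quantile of $G_u$ is therefore $\alpha+uw$, and we may take $\Delta=w$.

#### 5.4.2. One-comparison estimators

Let $\tau=\min(1-c,D-1,\frac12)$, and let $G_0$ be the uniform distribution function on $[0,1]$. Whenever $b\le\tau w$, the density of $G_u$ lies in
$$[1-\tau,1+\tau]\subset[c,D]\cap[\tfrac12,\tfrac32].$$
Since $G_1(\alpha)=\alpha-b$, conditions a) and b) of Lemma 5.5 hold with $\Delta=b/2$.

Take $b=\tau w$. Where $V_w(t)\ne0$, monotonicity gives $G_u(t)\in[\alpha/2,(1+\alpha)/2]$. Hence
$$I_1(G_u,G_{u'})\le\frac{4b^2}{\alpha(1-\alpha)}.\qquad\square$$

### 5.5. Proof of Theorem 2.4: the lower bound $\psi_n$

#### 5.5.1. The case $p\ne d$

Use the family of Section 5.4.2, with $b\le\tau w$ and $\Delta=b/2$. Its densities are at least $1/2$, so $I(G_u,G_{u'})\le\iota:=4b^2/w$. This gives
$$n\iota r^d\le Cnb^{d+2}w^{d/p-1}.$$

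- If $p<d$, take $w=w_*n^{-1/(1+d+d/p)}$ and $b=\tau w$.
- If $p>d$, take $w=w_*$ and $b=\tau w_*n^{-1/(d+2)}$.

In both cases $r\to0$, $n\iota r^d\le C$ and $b^2\asymp\psi_n$. Lemma 5.5 bounds the integrated error from below, and hence also the supremum over $x$.

#### 5.5.2. The case $p=d$

For $n\ge2$, set
$$J=\Big\lceil\frac{\log_2n}{d(d+2)}\Big\rceil,\qquad b=\tau w_*(nJ)^{-1/(d+2)},$$
and, for $0\le l<J$,
$$v_l=w_*2^{-dl},\qquad r_l=\frac{b(4v_l)^{1/d}}M=2^{-l}r_0 .$$
Then $v_l\ge w_*n^{-1/(d+2)}$, so $b\le\tau v_l$.

Let $g_0$ be the code whose output has the uniform distribution function $G_0$ at every input. For $x\in\mathcal X$, let $g_x$ be the code given by
$$F_z^{(x)}=G_0-b\sum_{l<J}V\Big(\frac{\|z-x\|}{r_l}\Big)V_{v_l}.$$

*The code $g_x$ belongs to the class.* The derivatives of the $V_{v_l}$ are carried by the disjoint sets $\{v_l<|t-\alpha|<2v_l\}$. Hence $F_z^{(x)}$ is a distribution function with density in $[1-\tau,1+\tau]$ on $[0,1]$.

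Given $z$ and $z'$, let $E$ be the interval with endpoints $\|z-x\|$ and $\|z'-x\|$. From $z$ to $z'$, the $l$-th coefficient $V(\|\cdot-x\|/r_l)$ changes by $|E\cap[r_l,2r_l]|/r_l$ in absolute value. The intervals $[r_l,2r_l]$ have disjoint interiors, so
$$\|F_z^{(x)}-F_{z'}^{(x)}\|_d\le\sum_{l<J}\frac{b(4v_l)^{1/d}}{r_l}\,\big|E\cap[r_l,2r_l]\big|\le M|E|\le M\|z-z'\|.$$

*The quantiles are separated.* We have $F_x^{(x)}(\alpha)=\alpha-Jb$, and the density is at most $3/2$. The quantiles of $g_0$ and $g_x$ at $x$ are thus at least $Jb/2$ apart.

*For some $x$, the codes are hard to distinguish.* The disjointness of the derivatives also gives
$$I(G_0,F_z^{(x)})\le\sum_{l<J}\frac{4b^2}{v_l}\mathbf 1_{\|z-x\|<2r_l}.$$
The law of the design under $g_0$ does not depend on $x$. By Fubini's theorem,
$$\int_{\mathcal X}\mathbb E_{g_0}\sum_{i=1}^nI(G_0,F_{X_i}^{(x)})\,dx\le Cn\sum_{l<J}\frac{b^2r_l^d}{v_l}\le CnJb^{d+2}\le C.$$
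Choose $x$ at which the integrand is at most this constant. Lemma 5.4 yields
$$a_n(g_0,x)+a_n(g_x,x)\ge\frac{J^2b^2}C\asymp J^{\frac{2(d+1)}{d+2}}n^{-\frac2{d+2}}\asymp\psi_n.\qquad\square$$

### 5.6. Proof of Corollary 2.1

We compare $\|F-G\|_p$ with the Wasserstein distance $W_p(F,G)=\|F^{-1}-G^{-1}\|_{L^p(0,1)}$, for two laws satisfying A3 and A4($D$). Comparisons of this kind are classical; see Loeper [13] for $p=2$.

Put $v(t)=|F(t)-G(t)|$ and $h(u)=|F^{-1}(u)-G^{-1}(u)|$. Let $\Omega$ be the region strictly between the graphs of $F$ and $G$. Its vertical sections have length $v(t)$, and its horizontal sections have length $h(u)$. Thus
$$\|F-G\|_p^p=\iint_\Omega v(t)^{p-1}\,dt\,du,\qquad W_p^p=\iint_\Omega h(u)^{p-1}\,dt\,du .$$
For $p=1$ the two distances are equal.

Let $(t,u)\in\Omega$, with $G(t)<u<F(t)$, say. Then $F^{-1}(u)<t<G^{-1}(u)$, and
$$v(t)=\big[F(t)-F(F^{-1}(u))\big]+\big[G(G^{-1}(u))-G(t)\big].$$
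If $D<\infty$, this gives $v(t)\le Dh(u)$, and so $\|F-G\|_p\le D^{1-1/p}W_p$. If both densities are at least $c$ on all of $[0,1]$, it gives $v(t)\ge ch(u)$, and so $W_p\le c^{1/p-1}\|F-G\|_p$.

Condition (4) implies $W_p(F_x,F_z)\le M\|x-z\|$, because $W_p$ is the smallest $L^p$ distance over all couplings. When $p=1$ or $D<\infty$, it therefore implies (2) with another constant, and the upper bounds apply.

The codes in the lower bounds have the form $F_z^{-1}(\epsilon)$, with densities at least $c$ on $[0,1]$. For them, the left side of (4) equals $W_p(F_x,F_z)$. When built with $c^{1-1/p}M$ in place of $M$, they satisfy (4). The lower bounds therefore apply too. □

## 6. Appendix

The constants of the model are $M$ (smoothness), $C_{input}$ (input density), and $c$ and $D$ (output densities). The main derived constants are listed below.

| Constant | Value | Role |
|---|---|---|
| $s$ | $1/(1+1/p)$ | Hölder exponent of $\theta^*$ under (2) |
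| $\mu$ | $\min(c,\alpha/2,(1-\alpha)/2)$ | strength of the drift |
| $\kappa$ | $(1+1/d)/(1+1/p)$ | decay of the interval lengths in (3) |
| $w_*$ | $\min(\alpha,1-\alpha)/4$ | largest width of a perturbation |
| $\tau$ | $\min(1-c,D-1,1/2)$ | largest change of the uniform density |

## References

[1] C. Bénézet, Z. Cheng and S. Jaimungal. Learning conditional distributions on continuous spaces. arXiv:2406.09375, 2024.

[2] P. K. Bhattacharya and A. K. Gangopadhyay. Kernel and nearest-neighbor estimation of a conditional quantile. *Ann. Statist.*, 18:1400–1415, 1990.

[3] P. Chaudhuri. Nonparametric estimates of regression quantiles and their local Bahadur representation. *Ann. Statist.*, 19:760–777, 1991.

[4] K. L. Chung. On a stochastic approximation method. *Ann. Math. Statist.*, 25:463–483, 1954.

[5] C. Dombry, T. Modeste and R. Pic. Stone's theorem for distributional regression in Wasserstein distance. arXiv:2302.00975, 2023.

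[6] N. Frikha. Multi-level stochastic approximation algorithms. *Ann. Appl. Probab.*, 26:933–985, 2016.

[7] M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 56:607–617, 2008.

[8] M. B. Giles, T. Nagapetyan and K. Ritter. Multilevel Monte Carlo approximation of distribution functions and densities. *SIAM/ASA J. Uncertain. Quantif.*, 3:267–295, 2015.

[9] S. Heinrich. Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*, LNCS 2179, pages 58–67. Springer, 2001.

[10] C. J. Im and D. Kurisu. Robust local Fréchet regression: nonasymptotic theory and minimax optimality. arXiv:2610.23757, 2026.

[11] T. Labopin-Richard, F. Gamboa and A. Garivier. Conditional quantile sequential estimation for stochastic codes. arXiv:1508.06505. Numbering refers to the version of December 2015; the revision mentioned is dated August 2018.

[12] I. Lau and J. Scarlett. Sequential 1-bit mean estimation with near-optimal sample complexity. arXiv:2509.21940, 2025.

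[13] G. Loeper. Uniqueness of the solution to the Vlasov–Poisson system with bounded density. *J. Math. Pures Appl.*, 86:68–79, 2006.

[14] R. Pic, C. Dombry, P. Naveau and M. Taillardat. Distributional regression and its evaluation with the CRPS: bounds and convergence of the minimax risk. arXiv:2205.04360, 2022.

[15] H. Robbins and S. Monro. A stochastic approximation method. *Ann. Math. Statist.*, 22:400–407, 1951.

[16] C. J. Stone. Optimal rates of convergence for nonparametric estimators. *Ann. Statist.*, 8:1348–1360, 1980.

[17] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
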